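# Topology-Hiding Consensus on Time-Varying Networks Without a Trusted Setup, from Obfuscation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy-preserving consensus protocols usually protect a node only if it has a trustworthy neighbor, and their messages carry information about the network. Protocols that hide both the states and the network exist for fixed graphs, but they rely on being able to use a link again. We show that both can be hidden on a time-varying network, in polynomial time and without a trusted setup. We assume sub-exponentially secure indistinguishability obfuscation, injective pseudorandom generators, and somewhere statistically binding hashing. The network is synchronous and undirected, has at most $n$ anonymous nodes, and is jointly connected over windows of $B$ steps. The bounds $n$ and $B$ are known, and the links change independently of the nodes' random choices. Our protocol computes any efficient symmetric function of the initial states, such as the average, maximum, or median. A fixed honest-but-curious coalition of any size learns nothing about the other states, the other links, or the number of nodes beyond what its own data and the result imply. We also prove that knowledge of $B$ cannot be dropped. For directed networks of known size $N$, we give a protocol for the maximum, the minimum, and averages of bounded integers that needs only the decisional Diffie–Hellman assumption, with messages exponential in $N$.

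## I. Introduction

Consensus algorithms are useful because they need no coordinator and keep working while links appear and disappear. A private version should keep both properties. Ideally it should behave like a trusted aggregator, which announces the result and nothing else.

Ruan, Gao, and Wang [1] pursued this goal by combining Paillier encryption with secret random coupling weights. Unlike the noise-based methods of [2], [3], their protocol was designed for time-varying topologies, and it uses no third party. It protects the initial state of any node with a legitimate neighbor. They also prove that it exposes a node whose neighbors all collude. Later work treats time-varying directed graphs under similar neighborhood conditions [4], colluding neighbors on a fixed graph [5], and the leakage of nonlinear aggregates [6]. These guarantees concern the states. In a mobile network the links are also sensitive, because they record who was near whom and when.

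Hiding the links is the subject of topology-hiding computation [7]. Akavia, LaVigne, and Moran [8] achieved it on every fixed connected graph against any number of honest-but-curious nodes. Their messages collect layers of encryption along a random walk, and retrace the walk to remove them. Later improvements in cost and assumptions also concern fixed graphs [9]–[11]. Crashes and unknown delays have been studied on a fixed underlying graph, in part with trusted hardware [12], [13]. Private communication on dynamic graphs is studied in [14], with connectivity exceeding the number of corruptions and without hiding the topology.

A time-varying network raises two difficulties. First, a walk cannot be retraced, since a link may never return. Second, the result must become readable at some point, and a coalition can test at every step whether it has. If that moment depends on how far information has traveled, it discloses the topology.

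We overcome both difficulties with messages that only move forward. This paper makes four contributions. 1) We give a *countdown rule* under which the moment a coalition can read the result is determined by its own size and its own links. 2) We construct a *seal*, an obfuscated state that any holder can advance and re-randomize polynomially many times without a common key. 3) Under Assumption 1 below, these yield polynomial-time consensus that reveals only the result to any fixed honest-but-curious coalition. It works on every undirected $B$-connected network chosen independently of the nodes' coins (Theorems 1 and 2). To our knowledge, this is the first topology-hiding protocol for such networks without a trusted setup. 4) We show that a known $B$ is necessary (Theorem 3), and we remove obfuscation for small networks of known size, even directed ones (Theorem 4).

Sec. II fixes the model and tools, and Sec. III describes the protocol. Convergence and privacy are proved in Secs. IV and V. Sec. VI treats directed networks, and Sec. VII discusses limitations.

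## II. Background

### A. Consensus on Time-Varying Networks

A fixed set $V$ of $N\le n$ nodes operates in synchronous steps. At step $k$ the links form a simple undirected graph $(V,E^{(k)})$ with Laplacian $\mathbf L^{(k)}$. The steps are grouped into consecutive *windows* of length $B$. The network is *$B$-connected* if the union of the graphs in each window is connected. The graph sequence is otherwise arbitrary, but it is fixed before the nodes toss any coins.

Nodes have no identifiers and share no keys or randomness. At each step a node sees only its current links, as arbitrarily numbered ports.

Node $v$ has an initial state $x_v\in\{0,1\}^b$. The goal is to compute $f(\mathbf x)$, where $f$ is a polynomial-time function of the multiset of initial states, with output of fixed length. Examples are the exact or rounded average, the maximum, the minimum, and the median. A weighted average is obtained by including a private weight in $x_v$.

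All nodes know $n$, $B$, $b$, $f$, and a security parameter $\kappa$. The numbers $n,B,b$ are bounded by a polynomial in $\kappa$. *Negligible* means $\kappa^{-\omega(1)}$. Two distributions are *indistinguishable*, written $\approx$, if every polynomial-size circuit has negligible advantage in telling them apart.

### B. Cryptographic Tools

**Assumption 1.** There is a constant $\theta\in(0,1)$ for which the following tools exist. At all large security parameters $\lambda$, and for polynomially bounded lengths, circuits of size $2^{\lambda^\theta}$ have advantage at most $2^{-\lambda^\theta}$ against each of them.

- *Pseudorandom generator.* $\mathrm{PRG}$ stretches a seed to any required polynomial length.
- *Puncturable pseudorandom function.* $F_K$ has $\lambda$-bit outputs. A key punctured at $j$ evaluates $F_K$ everywhere except at $j$. Given that key, $F_K(j)$ is indistinguishable from uniform.
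- *Commitment.* The string $\mathrm{Com}(s;r)$ determines $s$ uniquely. For uniform $r$, commitments to any two strings of equal length are indistinguishable.
- *Somewhere statistically binding hash.* A key $hk$ is generated for a length $m$ and a position $i\le m$. It maps $R\in\{0,1\}^m$ to a digest $d$. Anyone holding $R$ can compute an accepted *opening* of any position of $R$. Keys, digests, and openings have size $\mathrm{poly}(\lambda,\log m)$. No digest has accepted openings of position $i$ to both bit values. Keys for different positions are indistinguishable.
- *Succinct indistinguishability obfuscator.* $\mathrm{Obf}$ takes a Turing machine $\mathsf M$ with one-bit output, an input length $l$, and a time bound $t$. It runs in time $\mathrm{poly}(\lambda,|\mathsf M|,l,\log t)$. The resulting program runs in time $\mathrm{poly}(\lambda,|\mathsf M|,l,t)$, and agrees with $\mathsf M$ on any fixed input except with negligible probability. If two machines of equal size have the same output and running time on every input, their obfuscations are indistinguishable.

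The first three tools follow from injective pseudorandom generators by standard constructions. The hash was introduced in [15]. It can be built from the decisional Diffie–Hellman (DDH) assumption or from Paillier's composite residuosity assumption [16]. The obfuscator follows from obfuscation for circuits and injective pseudorandom generators [17]; see also [18]. In each case the underlying assumption is taken with sub-exponential security. Obfuscation for circuits is constructed from well-studied assumptions in [19].

## III. Confidential Relay Protocol

The protocol circulates *tokens*. Each token is a copy of one automaton, whose state is hidden inside a seal.

### A. The Countdown Automaton

Set
$$J=B(2\kappa n^3+1),\qquad T=(n+1)J. \tag{1}$$
Steps $1,\dots,T$ are divided into $n+1$ *epochs* of $J$ steps each. The epochs are numbered downward, as $n+1,n,\dots,1$.

At each step the automaton reads a symbol $a=(p,x)$, where $p\in\{0,1\}^\kappa$ is a *password* and $x\in\{0,1\}^b$. It uses the password only through its *tag*, $\mathrm{tag}(p)$, defined as the first $2\kappa$ bits of $\mathrm{PRG}(p)$.

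1. **Enrollment (epoch $n+1$).** The state is a table, initially empty. If $\mathrm{tag}(p)$ is absent and the table has fewer than $n$ entries, add $(\mathrm{tag}(p),x)$. At the end of step $J$, apply $f$ to the stored values and keep the result $y$. Then erase the values and give every tag the *mark* $n+1$.
2. **Countdown (epoch $e\le n$).** If $\mathrm{tag}(p)$ is in the table, set its mark to $e$.
3. **Output.** After step $T$, let $\nu$ be the number of tags and $c_j$ the number of tags with mark at most $j$. Output $y$ if
$$c_j\ge\min\{j,\nu\}\qquad\text{for all }j=1,\dots,n, \tag{2}$$
and output $\bot$ otherwise.

Write $\delta_k(\sigma,a)$ for the state after step $k$ when the previous state is $\sigma$. States are encoded by strings of one fixed polynomial length.

Rule (2) asks that the last $j$ epochs involve at least $j$ different enrolled nodes, or all of them. A simpler rule would ask only that every node present its password a second time. A coalition could then finish a private copy of a token, and learn whether the token had already revisited everyone outside the coalition. Under (2), whenever a coalition is large enough to finish a copy, the visit of the neighbor that handed it over is already enough.

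### B. Seals

We define a randomized algorithm $\mathrm{Seal}_k(\sigma;\omega)$ for a state $\sigma$ after step $k$, with coins $\omega$. Its output length is $m_k$. When $\omega$ is omitted, the coins are uniform and the seal is called *fresh*.

Commitments are to $\kappa$-bit strings and use security parameter $\kappa$. Let $\ell$ be the combined length of a symbol and a commitment. The function $F$, the hash, and the obfuscator use the larger parameter
$$\lambda=\big\lceil(\ell T+\kappa)^{1/\theta}\big\rceil. \tag{3}$$

The last seal, $\mathrm{Seal}_T(\sigma)$, is simply the output of the automaton. For $k<T$, choose a key $K$ for $F$ on $\ell$-bit inputs and a uniform *pad* $R\in\{0,1\}^{m_{k+1}}$. Choose a hash key $hk$ for position 1, and let $d$ be the digest of $R$. Then
$$\mathrm{Seal}_k(\sigma)=\big(R,\ hk,\ \mathrm{Obf}(\mathsf M)\big),$$
where $\mathsf M$ contains $k,\sigma,K,hk,d$ and acts on an input $(a,s,r,i,\beta,\pi)$ as follows.

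1. Return 0 unless $1\le i\le m_{k+1}$ and $\pi$ is an accepted opening of position $i$ of $d$ to the bit $\beta$.
2. Compute $u=\mathrm{Com}(s;r)$ and
$$\omega'=\mathrm{PRG}\big(F_K(a,u)\big)\oplus\mathrm{PRG}(s). \tag{4}$$
3. Return bit $i$ of
$$\mathrm{Seal}_{k+1}\big(\delta_{k+1}(\sigma,a);\omega'\big). \tag{5}$$

To *advance* a seal with symbol $a$, its holder draws one uniform pair $(s,r)$. It runs the obfuscated program for each $i$, with $\beta=R_i$ and the corresponding opening. The returned bits form the next seal.

### C. The Protocol

Each node $v$ draws a uniform password $p_v$ and creates $n$ tokens, each a fresh $\mathrm{Seal}_0$ of the empty table. At each step $k=1,\dots,T$ it does the following.

1. Advance all $n$ tokens with the symbol $(p_v,x_v)$, using independent coins.
2. Put the tokens in uniformly random order.
3. For each current port $i$, send token $i$ on that port and replace it by the token received there.

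After step $T$, the node outputs the content of its first token.

The design draws on several earlier ideas.

- The token movement adapts the correlated random walks of [8].
- Encodings that generate their successors appear in [20], [21]. Here the two terms of (4) give two protections. The second hides the new coins from whoever made the old seal. The first hides them from whoever advances it.
- The pad does not affect the value of (5). It gives the security proof room to store one successor. This use of a hashed pad is due to Hubáček and Wichs [15]; see also [22]. Each seal carries its own pad, so no common random string is needed.

**Lemma 1.** The message lengths and the running time of every node are polynomial in $\kappa$.

*Proof.* Write all lengths, positions, and time bounds with $\lambda$ bits. The description of $\mathsf M$ consists of fixed code, including a copy of its own code, together with the public parameters and the listed constants. It does not contain $R$. Its description and input lengths are therefore bounded by a polynomial that does not depend on the $m_k$. The same holds for the modified machines in Lemma 5. We pad all these machines to one size.

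Hence $(hk,\mathrm{Obf}(\mathsf M))$ can be padded to a fixed polynomial length $D$, valid for every time bound below $2^\lambda$. It follows that
$$m_k=m_{k+1}+D=m_T+(T-k)D.$$
Computing a seal requires hashing a pad and obfuscating a machine, but not running that machine. It thus takes a fixed polynomial time. One run of $\mathsf M$ computes one seal. So all the machines can be clocked to run for exactly the same polynomial time, which we use as the time bound. An advance takes at most $m_0$ runs. ∎

## IV. Theoretical Analysis of Convergence

At step $k$ a token crosses each incident link with probability $1/n$. Its position therefore has transition matrix $\mathbf P^{(k)}=\mathbf I-\mathbf L^{(k)}/n$, which is the usual average consensus iteration with step size $1/n$. The next proof adapts the sorting argument of [23].

**Lemma 2.** On a $B$-connected network, every token is advanced by every node in every epoch, except with probability at most $n^{7/2}(n+1)e^{-\kappa}$.

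*Proof.* Fix a token, an epoch, and a node $v$. Let $z_u$ be the probability that the token is now at $u$ and has not been at $v$ since the epoch began. One step multiplies $\mathbf z$ by $\mathbf P^{(k)}$ and then sets $z_v=0$. Laplacian eigenvalues lie in $[0,N]$, so those of $\mathbf P^{(k)}$ lie in $[0,1]$. Thus
$$\|\mathbf P^{(k)}\mathbf z\|^2\le\mathbf z^T\mathbf P^{(k)}\mathbf z=\|\mathbf z\|^2-\frac1n\sum_{\{u,w\}\in E^{(k)}}(z_u-z_w)^2. \tag{6}$$

At the start of a window, sort the entries as $\zeta_1\ge\dots\ge\zeta_N=0$, with $v$ last. For each $c<N$, take the first step of the window at which a link joins the first $c$ nodes to the rest, and assign one such link to $c$. Until that step, the entries of the first $c$ nodes stay at least $\zeta_c$, and the other entries stay at most $\zeta_{c+1}$.

Suppose the same link at the same step is assigned to $c_1<\dots<c_h$. The difference across it is then at least
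$$\zeta_{c_1}-\zeta_{c_h+1}\ge\sum_{i=1}^h(\zeta_{c_i}-\zeta_{c_i+1}).$$
By (6), the decrease of $\|\mathbf z\|^2$ over the window is therefore at least
$$\frac1n\sum_{c<N}(\zeta_c-\zeta_{c+1})^2\ \ge\ \frac{\zeta_1^2}{nN}\ \ge\ \frac1{n^3}\sum_c\zeta_c^2.$$

After $2\kappa n^3$ windows, $\|\mathbf z\|_1\le\sqrt n\,e^{-\kappa}$. One window of the epoch remains, so a token that has reached $v$ is advanced there within the epoch. A union bound over at most $n^2$ tokens, $n$ nodes, and $n+1$ epochs finishes the proof. ∎

Call an execution *idealized* if advances are computed directly from (4) and (5), without running the obfuscated programs.

**Lemma 3.** Under Assumption 1:

(a) For any fixed $K$ and $a$, and uniform $(s,r)$, the string $\omega'$ in (4) is indistinguishable from uniform.

(b) In an idealized execution, running the programs would give the same seals, except with negligible probability. If some advances use uniform coins in place of $\omega'$, this still holds for the remaining advances.

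*Proof.* (a) By the security of the commitment and then of the generator,
$$(\mathrm{Com}(s;r),\mathrm{PRG}(s))\approx(\mathrm{Com}(0^\kappa;r),\mathrm{PRG}(s))\approx(\mathrm{Com}(0^\kappa;r),U),$$
where $U$ is uniform. The string $\omega'$ is an efficient function of the first pair. The same function of the last pair is uniform.

(b) Fix the token routes and one advance. Let $\omega$ be the coins of the seal being advanced. If $\omega$ is uniform, the program's inputs are independent of the obfuscator's coins, so an error has negligible probability. Otherwise $\omega$ came from (4) at the preceding advance. An error can be detected efficiently from $\omega$, the state, and the current $(a,s,r)$, without the preceding pair $(s,r)$. By (a), its probability is again negligible. There are at most $n^2T$ advances. ∎

**Theorem 1.** Suppose Assumption 1 holds. On every undirected $B$-connected network of at most $n$ nodes, fixed independently of the nodes' coins, all nodes output $f(\mathbf x)$ after $T=O(\kappa Bn^4)$ steps, except with negligible probability.

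*Proof.* By Lemma 3(b), we may consider the idealized execution. The tags are pseudorandom, so they are distinct except with negligible probability. On the event of Lemma 2, each token enrolls exactly the $N$ nodes and stores $y=f(\mathbf x)$. At the end all its marks equal 1, so (2) holds. ∎

## V. Analysis of Privacy

### A. Privacy Guarantees

The adversary is a coalition $S\subsetneq V$, possibly empty, chosen before the execution. Its members follow the protocol and pool what they see. Nodes outside $S$ are called *legitimate*. The adversary may also wiretap any fixed set of transmissions between legitimate nodes.

The adversary's *view* consists of the initial states, coins, and received messages of $S$, together with the tapped messages. Its *local data* consist of:

- the initial states of $S$;
- for each step and each port of a member of $S$, the node and port at the other end if that node is in $S$, and otherwise only the word "outside";
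- the number of tapped messages at each step.

**Definition 1.** A protocol *reveals only the result* if there is a polynomial-time simulator with the following property. For every admissible network, initial states, and adversary, the view is indistinguishable from the simulator's output on the public parameters, the local data, and $f(\mathbf x)$.

This is the simulation requirement of [7], adapted to anonymous time-varying networks. The simulator is not told $N$, or whether two outside links lead to the same node.

Two states after step $k$ are *equivalent* if they give the same output for every sequence of symbols at steps $k+1,\dots,T$. A $2\kappa$-bit string is *live* if it is the tag of some password, and *dead* otherwise. Dead tags never occur in a real execution, but the proof will put them in place of the legitimate tags.

**Lemma 4.** Let $\sigma$ be a state after step $k$.

(a) If $k\le J$ and $\sigma$ contains a dead tag, every continuation outputs $\bot$.

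(b) Let step $k$ lie in epoch $e\le n$. Suppose that $\sigma$ stores $y$, that its set of live tags is $\Theta$, that all its marks lie in $\{e,e+1\}$, and that some dead tag has mark $e$. A continuation outputs $y$ if, for every $j<e$, it presents at least $j$ different tags of $\Theta$ during epochs $j,\dots,1$. Otherwise it outputs $\bot$.

*Proof.* No continuation can present a dead tag.

(a) The dead tag ends with mark $n+1$. Hence $c_n<\nu=\min\{n,\nu\}$, and (2) fails.

(b) We check (2) in three ranges of $j$.

- If $j>e$, all marks are already at most $j$. So $c_j=\nu$ and the condition holds.
- If $j<e$, then $c_j$ counts the different tags of $\Theta$ presented in epochs $j,\dots,1$. The dead tag is not among them, so $c_j<\nu$. The condition is therefore equivalent to $c_j\ge j$.
- If $j=e$, the dead tag with mark $e$ gives $c_e\ge c_{e-1}+1$, where $c_0=0$. So the conditions for $j<e$ imply $c_e\ge e$. ∎

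The behavior in (b) depends only on $k$, $y$, and $\Theta$. It does not depend on the number of dead tags or on the route of the token.

We next show that a seal reveals only this behavior. The proof uses punctured programming [24] and the input-by-input argument of [25].

**Lemma 5.** Under Assumption 1, if $\sigma$ and $\sigma'$ are equivalent states after step $k$, then $\mathrm{Seal}_k(\sigma)\approx\mathrm{Seal}_k(\sigma')$.

*Proof.* Put $\eta=2^{-\lambda^\theta}$, so that $\eta\le2^{-\ell T-\kappa}$ by (3). Fix any polynomial $Z$. Let $Q$ be a polynomial bound on the cost of sampling any one experiment below. Let $\epsilon_k$ be the largest advantage of a circuit of size $Z+kQ$ on any equivalent pair after step $k$. These sizes are below $2^{\lambda^\theta}$ for large $\kappa$. Equivalent final states have the same output, so $\epsilon_T=0$.

Let $k<T$ and $m=m_{k+1}$. Call $(a,\mathrm{Com}(s;r))$ the *label* of an input, and read it as an integer below $2^\ell$. Let $H_j$ be a seal whose machine uses $\sigma'$ on labels below $j$, and $\sigma$ on the others. By obfuscation, the advantage between $H_0$ and $\mathrm{Seal}_k(\sigma)$ is at most $\eta$. The same holds for $H_{2^\ell}$ and $\mathrm{Seal}_k(\sigma')$.

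We compare $H_j$ with $H_{j+1}$ for $j=(a^*,u^*)$. If $u^*$ is not a commitment, their machines compute the same function, and the advantage is at most $\eta$. Otherwise $u^*$ determines a unique $s^*$, which the reductions receive as non-uniform advice. On accepted inputs with label $j$, the machine of $H_j$ returns bits of the single string
$$Y=\mathrm{Seal}_{k+1}\Big(\delta_{k+1}(\sigma,a^*);\ \mathrm{PRG}(F_K(j))\oplus\mathrm{PRG}(s^*)\Big).$$
We modify $H_j$ in three stages.

*Stage 1: store $Y$ in the pad.* Draw a $\lambda$-bit seed $\xi$ and set $R=Y\oplus\mathrm{PRG}(\xi)$. The seed is used nowhere else, so this costs advantage $\eta$.

*Stage 2: read $Y$ from the pad.* For $h=0,\dots,m$, let $\mathsf M_h$ contain $\xi$ and return $\beta\oplus\mathrm{PRG}(\xi)_i$ on accepted inputs with label $j$ and $i\le h$. On all other inputs it is unchanged. Passing to $\mathsf M_0$ preserves the function and costs $\eta$.

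To pass from $\mathsf M_{h-1}$ to $\mathsf M_h$, first generate $hk$ for position $h$. This costs $\eta$. Now every accepted input with $i=h$ has $\beta=R_h$, and $R_h\oplus\mathrm{PRG}(\xi)_h=Y_h$. The two machines therefore compute the same function, and exchanging them costs another $\eta$.

*Stage 3: make $Y$ fresh.* The machine $\mathsf M_m$ does not need $F_K(j)$. Replace its key by the key punctured at $j$, which preserves its function. Then replace $F_K(j)$ in the definition of $Y$ by a uniform seed. Finally replace the expansion of that seed by a uniform string. These changes cost $3\eta$.

At a total cost of $(2m+5)\eta$, we have reached the following experiment. The machine uses $\sigma'$ below label $j$, uses $\sigma$ above it, and reads the pad at label $j$. The string $Y$ is a fresh seal of $\delta_{k+1}(\sigma,a^*)$, and is used only to form $R$.

The same stages lead from $H_{j+1}$ to the same experiment, except that $Y$ seals $\delta_{k+1}(\sigma',a^*)$. These two successor states are equivalent, so the advantage between the two experiments is at most $\epsilon_{k+1}$. Summing over labels gives
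$$\epsilon_k\le2^\ell\big(\epsilon_{k+1}+(4m_0+12)\eta\big).$$
Since $\epsilon_T=0$, for every $k$ we obtain
$$\epsilon_k\le2^{\ell T+1}(4m_0+12)\eta\le(8m_0+24)2^{-\kappa}.$$
This is negligible by Lemma 1. ∎

**Theorem 2.** Suppose Assumption 1 holds. On undirected $B$-connected networks of at most $n$ nodes, fixed independently of the nodes' coins, the protocol of Sec. III reveals only the result. This holds against a fixed honest-but-curious coalition of any size, with any fixed set of wiretaps.

*Proof.* The simulator draws the coins of the coalition, and lets $\Theta$ be the set of the coalition's tags. It also draws a uniform $\tau^*\in\{0,1\}^{2\kappa}$. It defines states $\sigma_k^*$ as follows.

- For $k\le J$, the table holds only the tag $\tau^*$, with an arbitrary fixed value (and mark $n+1$ if $k=J$).
- For $k$ in epoch $e\le n$, the state stores $y=f(\mathbf x)$ and the tags $\Theta\cup\{\tau^*\}$, all with mark $e$. There are at most $|S|+1\le n$ tags.

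The simulator runs the members of $S$ according to the protocol. For each message that arrives from outside at step $k$, and each message tapped at step $k$, it uses an independent fresh $\mathrm{Seal}_k(\sigma_k^*)$. This needs only the data allowed by Definition 1.

We pass from the real view to the simulated view by three changes. Throughout, the state of a token means the state that the automaton reaches along the token's route.

*Change 1: legitimate nodes issue fresh seals.* By Lemma 3(b), pass to the idealized execution. The pair $(s,r)$ of a legitimate advance is used only in (4). So Lemma 3(a) lets us replace the coins $\omega'$ of these advances by uniform coins, one at a time. By Lemma 3(b) again, the coalition's advances can then be computed by running the programs, as in the real protocol.

A legitimate node now discards each incoming seal and issues a fresh seal of the token's next state. The coins of that seal are used nowhere else.

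*Change 2: legitimate tags become uniform.* After Change 1, a legitimate password affects the experiment only through its tag. By the security of the generator, replace these tags by independent uniform $2\kappa$-bit strings.

A uniform string is live with probability at most $2^{-\kappa}$. So, except with negligible probability, the nodes' tags are distinct, the legitimate tags and $\tau^*$ are dead, and the event of Lemma 2 holds. These events depend only on the tags, $\tau^*$, and the random orderings. Fix values of these variables for which they hold, and fix the coalition's coins. All token states are then fixed. The view is an efficient function of the independent fresh seals issued by legitimate nodes.

*Change 3: the sealed states become $\sigma^*_k$.* Let a legitimate node $w$ issue a seal of $\sigma$ at step $k$.

Suppose $k\le J$. There are at most $n$ nodes, so the table has never refused a tag for lack of space. Hence $\sigma$ contains the dead tag of $w$. By Lemma 4(a), it is equivalent to $\sigma_k^*$.

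Suppose instead that $k$ lies in epoch $e\le n$. The token enrolled every node, so it stores $f(\mathbf x)$ and its live tags are exactly $\Theta$. It met every node in epoch $e+1$, so all its marks lie in $\{e,e+1\}$. The dead tag of $w$ has just received the mark $e$. Thus Lemma 4(b) applies to both $\sigma$ and $\sigma_k^*$, and they are equivalent.

By Lemma 5, we can replace these at most $n^2T$ seals, one at a time, by fresh seals of $\sigma^*_k$. Every message sent by a legitimate node is a separate seal issued in that step. The resulting view is therefore the simulated one. ∎

**Remark 1.** Theorem 2 places no condition on neighborhoods. In particular, it covers the configuration exposed in [1, Theorem 4], where all neighbors of a node collude. The coalition can still deduce whatever follows from $f(\mathbf x)$ and its local data, as it could with a trusted aggregator.

### B. Necessity of a Known Window Length

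Without privacy, maximum consensus converges even when $B$ is unknown: each node keeps the largest value it has seen. This is impossible if the topology must be hidden, under any cryptographic assumption.

**Theorem 3.** Consider an efficient protocol in which each node keeps an estimate of the maximum of one-bit states. Suppose neither the protocol nor its simulator is given $B$. Suppose also that, for all polynomially bounded $B$ and $k$, the first $k$ steps satisfy Definition 1 on $B$-connected three-node networks. Then, even on a fixed three-node path, there is no polynomial $k$ at which every estimate is correct with probability at least $2/3$ for all initial states.

*Proof.* Let $\mathcal G$ be the fixed path $u$–$w$–$v$. In $\mathcal G'$, the link $\{w,v\}$ is present only at multiples of $k+1$. Take $S=\{u\}$ and $x_u=x_w=0$. The local data are the same in both networks. The views of $u$ through step $k$ satisfy
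$$(\mathcal G,\,x_v=1)\approx(\mathcal G',\,x_v=1)=(\mathcal G',\,x_v=0)\approx(\mathcal G,\,x_v=0).$$
The outer relations follow from Definition 1. The equality holds because $v$ has not yet communicated. So the estimate of $u$ on $\mathcal G$ has almost the same distribution for both values of the maximum. ∎

## VI. Extension to Small Directed Networks

For small networks, exterior products can do the work of the countdown, and no obfuscation is needed. In this section links may be directed, and $B$-connected means that the union over each window is strongly connected. The exact size $N$ is a public parameter.

Fix a public group of prime order $q\ge2^\kappa$ with generator $g$. For a vector $z$ over $\mathbb F_q$, write $[z]$ for the vector with entries $g^{z_i}$. Any known linear map can be applied to $[z]$. We use the following standard consequence of DDH [26]. Let $A$ be a known subspace, let $r$ and polynomially many $y_i$ be uniform in $A$, and let the $\rho_i$ be uniform scalars. Then
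$$([r],[\rho_1r],[\rho_2r],\dots)\approx([r],[y_1],[y_2],\dots). \tag{7}$$

We first compute the OR of bits $x_v$. Let $X=\mathbb F_q^{N+1}$. Its $j$th exterior power $\Lambda^jX$ has dimension $d_j=\binom{N+1}{j}\le2^N$. Each node draws a secret uniform $r_v\in X$. There are $N+1$ stages of $B(N-1)$ steps each. In stage $j$, every node keeps a list of encoded vectors of $\Lambda^jX$.

1. At the start of stage 1, the list holds $[r_v]$ if $x_v=0$, and an encoded basis of $X$ if $x_v=1$.
2. At the start of each later stage, the node replaces each $[z]$ in its list by $[r_v\wedge z]$.
3. At each step of stage $j$, it sends $d_j$ independent uniform linear combinations of its list on each outgoing link, as in random network coding [27]. It appends what it receives.
4. After the last stage, it outputs 1 exactly when its list contains a nonzero vector.

**Theorem 4.** Assume DDH, and let $N=O(\log\kappa)$ be known. Consider directed $B$-connected networks fixed independently of the nodes' coins. On these networks, maximum and minimum consensus can be computed without a trusted setup in $bB(N^2-1)$ steps, with negligible error and at most $4^N$ group elements per message. The protocol reveals only the result to any fixed honest-but-curious coalition. If $b=O(\log\kappa)$, the same holds for the exact average, with polynomially many steps.

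*Proof. Correctness for OR.* Except with negligible probability, the $r_v$ are linearly independent and span a hyperplane $H$. Put $A=H$ if the OR is 0, and $A=X$ if it is 1.

A set of $d_j$ uniform vectors in a subspace of $\Lambda^jX$ spans that subspace except with probability at most $1/(q-1)$. So we may assume that every message spans the same space as its sender's list. A list then spans the sum of the starting spaces of the nodes whose information has reached it in the current stage. After $N-1$ windows, these are all the nodes.

Every list thus spans $A$ after stage 1. By induction, after stage $j\ge2$ it spans
$$\sum_v r_v\wedge\Lambda^{j-1}A=\Lambda^jA.$$
The equality holds because $A$ has a basis made of the $r_v$ and at most one more vector. Finally, $\Lambda^{N+1}A\ne0$ exactly when $A=X$.

*Privacy for OR.* Up to negligible statistical distance, the execution can be sampled as follows. First choose $A$, as $X$ or as a uniform hyperplane according to the OR. Then choose the $r_v$ independently and uniformly in $A$. Draw each vector sent by a legitimate node independently and uniformly from the sum $U$ of starting spaces described above. The starting space of $v$ in stage $j\ge2$ is $r_v\wedge\Lambda^{j-1}A$. The coalition follows the protocol.

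Fix a legitimate node $w$. This experiment can be run from $[r_w]$, the other $r_v$, and a basis of $A$. Indeed, every $U$ has generators that are either known or linear in $r_w$. For a vector sent by $w$ in stage $j$,
$$r_w\wedge\Lambda^{j-1}A\subseteq U\subseteq\Lambda^jA,$$
where $\Lambda^0A=\mathbb F_q$.

Let $(Z_i)$ be a basis of $\Lambda^{j-1}A$. Adding $\sum_i(\rho_ir_w)\wedge Z_i$ to each such vector, with new scalars each time, does not change its distribution. By (7), we may replace all the $\rho_ir_w$ by independent uniform $y_i\in A$. The sum $\sum_iy_i\wedge Z_i$ is uniform in $\Lambda^jA$, and hence so is the vector sent.

Repeat this for each legitimate node. All their messages in stage $j$ are now independent uniform encodings from $\Lambda^jA$. A simulator can sample these, together with $A$ and the coalition's coins, from the OR alone.

*Maximum and minimum.* Find the bits of the maximum in order, starting with the most significant. In each run, a node enters 1 if its state agrees with the bits found so far and its next bit is 1. The maximum and the coalition's states determine the coalition's input and output in each run. So the runs can be simulated in sequence. For the minimum, complement all bits.

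*Average.* By $N$ maximum computations, the nodes can publish one string each, in sorted order. A node enters zero once its own string has appeared, and random suffixes break ties. We use this three times to run threshold ElGamal summation, as in [28].

Each node draws uniform $s_v,t_v\in\mathbb F_q$. Put $s=\sum_vs_v$ and $t=\sum_vt_v$. The nodes publish first $[s_v]$, then $([t_v],[t_vs+x_v])$, and then $[ts_v]$. These give $[\sum_vx_v]$, because
$$\sum_v(t_vs+x_v)-\sum_vts_v=\sum_vx_v. \tag{8}$$
The sum is at most $N2^b$, so exhaustive search recovers it.

For privacy, fix a legitimate $w$. By (8), its last string can be computed from the true sum and the other strings, without $s_w$. The security of ElGamal encryption under $[s_w]$ then lets us replace every legitimate $x_v$ in the second publication by zero. Thus the published strings can be simulated from the sum, and the maximum computations can be simulated from those strings. ∎

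For six nodes, the size of the hardware experiment in [1], the largest message has $\binom73^2=1225$ group elements.

## VII. Discussions and Conclusions

Under Assumption 1, anonymous nodes on an undirected $B$-connected network can reach consensus while disclosing no more to a curious coalition than a trusted aggregator would. They need no third party, no legitimate neighbor, and no guarantee that any particular link returns.

The main protocol is a feasibility result. Its cost is polynomial, but the polynomial is large and present obfuscators are impractical. We have not implemented either protocol. The proofs require a fixed set of nodes, a coalition chosen in advance that follows the protocol, and links that do not depend on the nodes' coins. They give no protection against the active attacks considered in [1].

Two questions remain open. One is whether homomorphic encryption alone can achieve polynomial cost for networks of arbitrary size. The other is whether polynomial cost is possible without a setup on directed time-varying networks, where random walks can take exponential time.
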